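\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\G}{\mathcal{G}}

\title{Limits of on-line learning when a moving teacher\\
must be both accurate and informative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Miyoshi and Okada showed that a student can generalize better than the
moving teacher that supervises it. We determine how far this effect can go
when the learning rules of all machines are designed together. The setting
is theirs: linear perceptrons with common Gaussian inputs in the
thermodynamic limit, where each machine observes its teacher's noisy
outputs and its own. The Gaussian output noises have variance $\sigma_A^2$
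for the true teacher and $\sigma_B^2$ for a moving teacher. Performance is
measured by the constant $K$ of an excess error $K/t$, averaged over
logarithmic time. We find exactly which pairs of constants a teacher and a
student can have, and a sharp threshold below which no student can overtake
its teacher. For a chain of $k$ machines, each supervised only by the
preceding one, the smallest constant that all can meet tends to
$(\sigma_A+\sigma_B)^2$. If the rules are linear in the observed outputs,
it diverges and is asymptotic to $\sigma_B^2\ln k/\ln\ln k$.
\end{abstract}

%**********************************************************
\section{Introduction}
%**********************************************************
An on-line learner receives its examples one at a time and gives answers
while it is still learning \cite{Saad}. These answers can serve as examples
for a second learner. Miyoshi and Okada \cite{MO} analyzed this situation
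with three noisy linear perceptrons: a fixed true teacher, a moving teacher
that learns from it, and a student that learns from the moving teacher.
For the gradient rule with constant learning rates, they found that the
student can end up more accurate than the moving teacher. The analysis was
later extended to an unlearnable true teacher \cite{UMO} and to an ensemble
of moving teachers \cite{HH}. Each of these studies treats prescribed
learning rules. They do not tell whether the student wins only against a
poor teacher, or how good both machines can be at once.

The weight vector of a moving teacher has two tasks. It is an estimate of
the true teacher, and it is the only means of informing the student. The
tasks conflict, since an accurate teacher hardly moves and its corrections
disappear in the output noise. Teachers that relay what they learn have
been studied in information theory \cite{JL,LS,LYS}. There the teacher's
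messages are not judged as answers, so this conflict is absent. Closer to
our problem are state amplification \cite{SCCK,BTS}, the welfare analysis
of learning from others \cite{Vives}, and signaling through a control plant
\cite{CG}. In these problems an agent pays a quadratic cost to inform an
observer.

The student may also become a teacher in turn, as happens when knowledge is
handed down in a society. In batch regression, the error of least squares
then grows linearly with the number of generations \cite{DFK}. Known
remedies lengthen the training of later generations \cite{CW} or keep the
original data available \cite{Gers}. For chains of Gaussian channels,
linear feedback schemes carry information at a positive velocity under a
prescribed power \cite{DKPK}, and nonlinear memoryless relays can do better
than linear ones \cite{LM}. To our knowledge, the best accuracy that all
members of a chain of on-line learners can have together has not been
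determined, even for two members.

In this paper we keep the model of \cite{MO} and allow arbitrary, jointly
designed learning rules. We take the thermodynamic limit and then study the
constant of the $1/t$ decay of the excess error. We obtain the exact region
of attainable constants for a teacher and a student. For long chains we
obtain the limit $(\sigma_A+\sigma_B)^2$ of the best common constant, and
the exact rate at which this constant diverges for linear rules. The tools
are classical. The lower bounds adapt the entropy-power recursion used in
control with limited communication \cite{NE,KH}. The linear constructions
use the feedback idea of Elias and of Schalkwijk and Kailath
\cite{Elias,SK}, and the nonlinear one uses quantization and channel coding
\cite{CT}. What is new is the optimal constants, with matching bounds on
both sides.

%**********************************************************
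\section{Model}
%**********************************************************
The true teacher $A\in\mathbb{R}^N$ is drawn from $\mathcal{N}(0,I)$ and
fixed. The inputs $x^0,x^1,\ldots$ are drawn independently from
$\mathcal{N}(0,I/N)$. There are $k\ge2$ learning machines, and $B_j^m$ is
the weight vector of machine $j$ at step $m$. The outputs are
\begin{equation}
z_0^m=A\cdot x^m+n_0^m,\qquad
z_j^m=B_j^m\cdot x^m+n_j^m\quad(1\le j\le k).
\end{equation}
The noises are independent centered Gaussians, with variance
$\sigma_A^2>0$ for $j=0$ and $\sigma_B^2>0$ for $j\ge1$. The last machine
teaches nobody, and none of the theorems changes if its noise has another
variance $\sigma_J^2\ge0$. For $k=2$, machine 1 is the moving teacher $B$
and machine 2 is the student $J$.

Each machine observes the inputs, the outputs of its teacher and its own
outputs. A \emph{learning rule} specifies $B_j^m$ as a measurable function
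\begin{equation}
B_j^m=F_j^m\left(\omega,\,x^{<m},\,z_{j-1}^{<m},\,z_j^{<m}\right).
\label{eq:rule}
\end{equation}
Here the superscript $<m$ denotes all steps before $m$, and $\omega$ is a
common random seed independent of $A$, the inputs and the noises. The
functions may depend on $N$, $k$, $\sigma_A$ and $\sigma_B$. Memory and
computation are not restricted. A rule is \emph{linear} if, for fixed seed
and inputs, it is affine in the outputs. The gradient rule of \cite{MO},
\begin{equation}
B_j^{m+1}=B_j^m+\eta_j\,(z_{j-1}^m-z_j^m)\,x^m,
\label{eq:grad}
\end{equation}
is linear, and it remains so under any prescribed schedule of learning
rates. Averaged gradient rules, ridge regression and Kalman filters are
also linear.

Let $\av{\cdot}$ denote the mean over all randomness, and write
$[X]=(\av{\|X\|^2}/N)^{1/2}$ for a random vector $X$. Time $t$ corresponds
to step $m=\lfloor tN\rfloor$. The generalization error of machine $j$ is
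\begin{equation}
\tfrac12\av{(z_0^m-z_j^m)^2}
=\tfrac12\left(e_j(t)+\sigma_A^2+\sigma_B^2\right),\qquad
e_j(t)=[B_j^m-A]^2 .
\end{equation}
Only the excess error $e_j$ depends on the rules. We define the
\emph{error constant}
\begin{equation}
K_j=\limsup_{T\to\infty}\ \limsup_{N\to\infty}\
\frac1{\ln T}\int_1^T e_j(t)\,dt .
\label{eq:K}
\end{equation}
A learning curve $e_j(t)\sim K/t$ has error constant $K$. The integral
charges a machine for all of its answers, so it cannot hide a short period
of large errors.

An error constant can always be increased by any amount $\kappa>0$ without
affecting the others. Machine $j$ adds $\sqrt{\kappa/(1+t)}\,\xi$ to its
weights, where $\xi$ is a new standard Gaussian vector in the seed. Then it
and its student subtract the known contribution from $z_j$. We call this
operation \emph{padding}.

%**********************************************************
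\section{Theory}
%**********************************************************
%++++++++++++++++++++++++++++++++++++++++++++++++++++++++++
\subsection{Decomposition of the generalization error}
%++++++++++++++++++++++++++++++++++++++++++++++++++++++++++
Let $W$ consist of the seed and all inputs. The best estimate available to
machine $j$ and its error are
\begin{equation}
\hat A_j^m=\av{A\mid W,z_{j-1}^{<m}},\qquad s_j(t)=[A-\hat A_j^m]^2\le1 .
\end{equation}
The estimate does not depend on $x^m,x^{m+1},\ldots$, since these are
independent of $A$ and the past.

Let $\G_j^m$ be the $\sigma$-field generated by $W$, $z_{j-1}^{<m}$ and the
entire noise sequences $n_j,\ldots,n_k$. These noises are independent of
$(A,W,z_{j-1})$, so $\hat A_j^m=\av{A\mid\G_j^m}$. By Eq.~(\ref{eq:rule})
and induction on $m$, both $B_j^m$ and $z_j^{<m}$ are $\G_j^m$-measurable.
Hence $\G_{j+1}^m\subset\G_j^m\subset\G_j^{m+1}$, and $s_j(t)$ is
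nondecreasing in $j$ and nonincreasing in $t$. Orthogonality of conditional
means gives
\begin{equation}
[B_j^m-\hat A_j^m]^2=e_j-s_j,\qquad
[\hat A_j^m-\hat A_{j+1}^m]^2=s_{j+1}-s_j .
\end{equation}
We define the \emph{signal power} of machine $j<k$ by
$w_j(t)=[B_j^m-\hat A_{j+1}^m]^2$. Then
\begin{equation}
\sqrt{w_j}\le\sqrt{e_j-s_j}+\sqrt{s_{j+1}-s_j}.
\label{eq:tri0}
\end{equation}

The estimate $U^m=\hat A_1^m$ is the ridge estimator, with posterior
covariance
\begin{equation}
\Sigma^m=\Bigl(I+\sigma_A^{-2}\sum_{l<m}x^l(x^l)^{\top}\Bigr)^{-1}.
\end{equation}
Given $W$, the sequence $U^m$ is a Gaussian martingale. For $m<m'$,
\begin{equation}
U^{m'}-U^m\sim\mathcal{N}(0,\Sigma^m-\Sigma^{m'})
\quad\mbox{conditionally on }\G_1^m .
\label{eq:incr}
\end{equation}
A sum of $\ell>N+1$ matrices $x^l(x^l)^\top$ is a Wishart matrix, and the
mean of its inverse is $NI/(\ell-N-1)$. Since $s_1=\av{\tr\Sigma^m}/N$,
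this fact and Jensen's inequality give, for every $N$ and $t>3$,
\begin{equation}
\frac{\sigma_A^2}{t+\sigma_A^2}\le s_1(t)\le\frac{\sigma_A^2}{t-3}.
\label{eq:s1}
\end{equation}

In the lower bounds we assume that $K_1,\ldots,K_k$ are finite. Choose a
sequence of pairs $(T,N)$, both tending to infinity, along which
$(\ln T)^{-1}\int_1^Te_j\,dt\le K_j+o(1)$ for all $j$. After passing to a
subsequence, the same averages of $s_j$ and $w_j$ converge. Call their
limits $S_j$ and $P_j$. Equations (\ref{eq:tri0}) and (\ref{eq:s1}) and
Minkowski's inequality give
\begin{gather}
\sigma_A^2=S_1\le S_2\le\cdots\le S_k,\qquad S_j\le K_j,
\label{eq:S}\\
\sqrt{P_j}\le\sqrt{K_j-S_j}+\sqrt{S_{j+1}-S_j}.
\label{eq:tri}
\end{gather}

%++++++++++++++++++++++++++++++++++++++++++++++++++++++++++
\subsection{Signal power required by arbitrary rules}
%++++++++++++++++++++++++++++++++++++++++++++++++++++++++++
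We write $h$ for differential entropy and $\mathcal I$ for mutual
information. Conditional versions are averaged over the condition. The
entropy power of $X\in\mathbb{R}^N$ is $e^{2h(X)/N}/(2\pi e)$. It is at
most the mean variance per component. The entropy power of a sum of two
independent vectors is at least the sum of their entropy powers \cite{CT}.

\begin{lemma}\label{lem:info}
Let $j<k$, and let $V$ be a function of $A$, $W$ and
$n_0,\ldots,n_{j-1}$. For $m\le m'$,
\begin{equation}
\mathcal I\bigl(V;z_j^m,\ldots,z_j^{m'-1}\bigm|W,z_j^{<m}\bigr)
\le\frac{N}{2\sigma_B^2}\int_{m/N}^{m'/N}w_j(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
By the chain rule, the left side is the sum over $m\le l<m'$ of
\[
h(z_j^l\mid W,z_j^{<l})-h(z_j^l\mid W,z_j^{<l},V).
\]
The pair $(B_j^l,\hat A_{j+1}^l)$ is independent of $(x^l,n_j^l)$. Thus
$z_j^l-\hat A_{j+1}^l\cdot x^l$ has mean square $\sigma_B^2+w_j(l/N)$, and
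the first entropy is at most $\frac12\ln(2\pi e(\sigma_B^2+w_j(l/N)))$.
Conditioning also on $B_j^l$ shows that the second entropy is at least
$h(n_j^l)=\frac12\ln(2\pi e\sigma_B^2)$. Now use $\ln(1+y)\le y$.
\end{proof}

\begin{proposition}\label{prop:power}
For arbitrary rules with finite error constants and every $j<k$, we have
$S_{j+1}>\sigma_A^2$ and
\begin{equation}
P_j\ge\sigma_B^2\left(1+\frac{\sigma_A^2}{S_{j+1}-\sigma_A^2}\right).
\label{eq:power}
\end{equation}
\end{proposition}

\begin{proof}
We follow the uncertainty of machine $j+1$ about $U^m$. Fix $\lambda>1$,
and put $t_i=\lceil\lambda^{i+i_0}\rceil$ and $m_i=t_iN$ for $i\ge0$. Take
$i_0$ so large that $t_{i+1}-t_i\ge3$ for all $i$. Set $\nu_0=0$ and, for
$i\ge1$,
\[
\nu_i=\frac1{2\pi e}
\exp\Bigl(\frac2N\,h(U^{m_i}\mid W,z_j^{<m_i})\Bigr).
\]
Subtracting $\hat A_{j+1}^{m_i}$ does not change this entropy, so
\begin{equation}
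\nu_i\le[U^{m_i}-\hat A_{j+1}^{m_i}]^2=s_{j+1}(t_i)-s_1(t_i).
\label{eq:nuup}
\end{equation}

The covariance in Eq.~(\ref{eq:incr}) factorizes as
\[
\Delta_i=\Sigma^{m_i}-\Sigma^{m_{i+1}}
=\Sigma^{m_i}\Bigl(\sigma_A^{-2}\sum_{m_i\le l<m_{i+1}}x^l(x^l)^\top\Bigr)
\Sigma^{m_{i+1}}.
\]
A random positive definite matrix $H$ satisfies
$\av{\ln\det H}/N\ge-\ln(\av{\tr H^{-1}}/N)$. Applying this to the three
factors gives
\[
\exp\frac{\av{\ln\det\Delta_i}}N\ge\gamma_i:=
\frac{\sigma_A^2(t_{i+1}-t_i-2)}{(t_i+\sigma_A^2)(t_{i+1}+\sigma_A^2)} .
\]
Note that $t_i\gamma_i\to\sigma_A^2\beta$, where $\beta=1-1/\lambda$.

Given $(W,z_j^{<m_i})$, the vectors $U^{m_i}$ and $U^{m_{i+1}}-U^{m_i}$ are
independent by Eq.~(\ref{eq:incr}). Apply the entropy-power inequality for
each value of the condition, take logarithms and average. Since
$\ln(e^u+e^v)$ is convex in $(u,v)$, we get
\[
\frac1{2\pi e}\exp\Bigl(\frac2N\,h(U^{m_{i+1}}\mid W,z_j^{<m_i})\Bigr)
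\ge\nu_i+\gamma_i .
\]
Lemma \ref{lem:info} with $V=U^{m_{i+1}}$ bounds the entropy removed by the
new outputs. Therefore
\[
\nu_{i+1}\ge(\nu_i+\gamma_i)
\exp\Bigl(-\sigma_B^{-2}\int_{t_i}^{t_{i+1}}w_j\,dt\Bigr).
\]
Let $r\sim\ln T/\ln\lambda$ be the last index with $t_r\le T$. Summing the
logarithms gives
\begin{equation}
\frac1{\sigma_B^2}\int_1^Tw_j\,dt\ge\ln\frac{\gamma_0}{\nu_r}
+\sum_{i=1}^{r-1}\ln\Bigl(1+\frac{t_i\gamma_i}{t_i\nu_i}\Bigr).
\label{eq:sum}
\end{equation}

We now let $(T,N)$ run along the chosen sequence. Since $s_{j+1}$ is
nonincreasing,
$\nu_r\le(t_r-1)^{-1}\int_1^Ts_{j+1}\,dt=O(T^{-1}\ln T)$. The first term on
the right of Eq.~(\ref{eq:sum}) is thus at least $(1-o(1))\ln T$.
Monotonicity also gives
$\sum_{i=1}^{r}(t_i-t_{i-1})s_{j+1}(t_i)\le\int_1^Ts_{j+1}\,dt$, and
$(t_i-t_{i-1})/t_i\to\beta$. By Eqs.~(\ref{eq:s1}) and (\ref{eq:nuup}), the
arithmetic mean of $t_i\nu_i$ over $1\le i<r$ is therefore at most
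$S_{j+1}\beta^{-1}\ln\lambda-\sigma_A^2+o(1)$. The function
$y\mapsto\ln(1+c/y)$ is convex and decreasing for $c>0$. Jensen's
inequality yields
\[
\frac{P_j}{\sigma_B^2}\ge1+\frac1{\ln\lambda}
\ln\Bigl(1+\frac{\sigma_A^2\beta}
{S_{j+1}\beta^{-1}\ln\lambda-\sigma_A^2}\Bigr).
\]
Let $\lambda\downarrow1$. If $S_{j+1}=\sigma_A^2$, the right side diverges,
which contradicts Eq.~(\ref{eq:tri}). Otherwise the limit is
Eq.~(\ref{eq:power}).
\end{proof}

The first term of Eq.~(\ref{eq:power}) pays for shrinking the student's
uncertainty like $1/t$. The second pays for following the revisions that
new examples cause in $U$.

%++++++++++++++++++++++++++++++++++++++++++++++++++++++++++
\subsection{Order parameters of an exaggerating teacher}
\label{sec:pair}
%++++++++++++++++++++++++++++++++++++++++++++++++++++++++++
Let $k=2$ and $\eta=1/(1+m/N)$. For constants $a,c>0$, start from
$\tilde U^0=J^0=0$ and use the rules
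\begin{align}
\tilde U^{m+1}&=\tilde U^m+\eta\,(z_0^m-\tilde U^m\cdot x^m)\,x^m,
\label{eq:ruleU}\\
J^{m+1}&=J^m+c\eta\,(z_1^m-J^m\cdot x^m)\,x^m,\\
B^m&=J^m+a\,(\tilde U^m-J^m).
\label{eq:ruleB}
\end{align}
The teacher keeps a private estimate $\tilde U$. It computes $J$ from its
own outputs, and it displays the difference magnified by the factor $a$.
These rules are linear and take $O(N)$ memory and operations per step.

Let $D$ be the $N\times2$ matrix with columns $\tilde U-A$ and $J-A$. Then
\begin{equation}
D^{m+1}=D^m-\eta\,x^m(x^m)^\top D^mM^\top+\eta\,x^m(\zeta^m)^\top,
\qquad
M=\begin{pmatrix}1&0\\-ca&ca\end{pmatrix},
\label{eq:D}
\end{equation}
where $\zeta^m=(n_0^m,cn_1^m)^\top$ has covariance
$\Gamma=\operatorname{diag}(\sigma_A^2,c^2\sigma_B^2)$. The order
parameters form the matrix $Q=\av{D^\top D}/N$. Since
$\av{\|x\|^2xx^\top}=(N+2)I/N^2$,
\[
N(Q^{m+1}-Q^m)=-\eta(MQ^m+Q^mM^\top)
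+\eta^2\Bigl(\frac{N+2}NMQ^mM^\top+\Gamma\Bigr).
\]
This is an Euler scheme for a linear differential equation, and it
converges uniformly on bounded time intervals as $N\to\infty$. With
$\bar Q=(1+t)Q$ and $\tau=\ln(1+t)$, the limit is
\begin{equation}
\frac{d\bar Q}{d\tau}=\Gamma-(M\bar Q+\bar QM^\top-\bar Q)
+e^{-\tau}M\bar QM^\top .
\end{equation}
Suppose that both eigenvalues of $M$ exceed $1/2$. Then the linear map in
parentheses has positive eigenvalues, and the coefficient of the last term
vanishes as $\tau\to\infty$. Hence $\bar Q$ converges to the unique
solution of
\begin{equation}
M\bar Q+\bar QM^\top-\bar Q=\Gamma .
\label{eq:lyap}
\end{equation}

For any $d>0$, choose
\begin{equation}
c=\frac{\sqrt{\sigma_A^2+d}}{\sigma_B},\qquad
a=\frac{\sigma_B\sqrt{\sigma_A^2+d}}{d}.
\label{eq:ac}
\end{equation}
Then $ca=1+\sigma_A^2/d>1$. Substitution shows that Eq.~(\ref{eq:lyap}) is
solved by $\bar Q_{11}=\bar Q_{12}=\sigma_A^2$ and
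$\bar Q_{22}=\sigma_A^2+d$. Since $B-A=a(\tilde U-A)+(1-a)(J-A)$, the error
constants of the teacher and the student are
\begin{equation}
K_B=\sigma_A^2+(a-1)^2d,\qquad K_J=\sigma_A^2+d .
\label{eq:pair}
\end{equation}

%++++++++++++++++++++++++++++++++++++++++++++++++++++++++++
\subsection{A chain of error-correcting teachers}
%++++++++++++++++++++++++++++++++++++++++++++++++++++++++++
In the next construction all machines move around a common quantized
estimate. Their motion encodes the next correction of that estimate.

\begin{proposition}\label{prop:code}
There are rules for an infinite chain such that
$K_j\le(\sigma_A+\sigma_B)^2$ for every $j$ and
\begin{equation}
\limsup_{t\to\infty}\ \limsup_{N\to\infty}\
\max_{j\le N/(\ln N)^3}t\,e_j(t)\le(\sigma_A+\sigma_B)^2 .
\label{eq:unif}
\end{equation}
No machine uses its own outputs.
\end{proposition}

\begin{proof}
\emph{Parameters.}
By the Marchenko--Pastur theorem \cite{MP}, $\tr\Sigma^m/N$ converges in
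probability to a number $s(t)$ for fixed $t$. Equation (\ref{eq:s1}) gives
$s(t)=\sigma_A^2/t+O(t^{-2})$. Put $t_i=i^2$, $U_i=U^{t_iN}$ and $d_0=0$.
For $i\ge1$, define $d_i,q_i,r_i,p_i$ by
\begin{gather*}
d_i=\frac{\sigma_A\sigma_B}{t_i},\qquad
q_i=d_{i-1}+s(t_{i-1})-s(t_i)+i^{-4},\\
r_i=\frac12\max\Bigl(0,\ln\frac{q_i}{d_i}\Bigr)+i^{-2},\qquad
\frac12\ln\Bigl(1+\frac{p_i}{\sigma_B^2}\Bigr)=\frac{r_i+i^{-2}}{2i+1}.
\end{gather*}
We have $q_i/d_i=1+2(1+\sigma_A/\sigma_B)/i+O(i^{-2})$, and hence
\begin{equation}
t_ip_i\to\sigma_B^2+\sigma_A\sigma_B .
\label{eq:pi}
\end{equation}
Below, $i$ is fixed while $N\to\infty$.

\emph{Quantization.}
A ball of fixed radius $\rho$ in $\mathbb{R}^N$ can be covered by
$\max(\rho,1)^Ne^{o(N)}$ unit balls \cite{Rogers}. For large $N$, the ball
$\|v\|^2\le Nq_i$ therefore contains a list of at most $e^{Nr_i}$ points
such that each point of the ball is within $\sqrt{Nd_i}$ of the list. For
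smaller $N$ take the list $\{0\}$. Machine 1 sets $C_0=0$. At time $t_i$ it
obtains $C_i$ by adding to $C_{i-1}$ the listed point nearest to
$U_i-C_{i-1}$.

We claim that $\|U_i-C_i\|^2\le Nd_i$ with probability tending to one. This
holds for $i=0$. By Eq.~(\ref{eq:incr}), the increment $U_i-U_{i-1}$ is
conditionally centered and Gaussian, with covariance at most $I$. Its inner
product with $U_{i-1}-C_{i-1}$ is thus $O(\sqrt N)$ in probability. So is
the difference between its squared norm and the trace of its covariance.
The claim for $i-1$ now gives $\|U_i-C_{i-1}\|^2\le Nq_i$ with probability
tending to one, and this proves the claim for $i$.

The quantities $\|C_i\|^2/N$ and $\av{\|U_i\|^4}/N^2$ are bounded, so the
exceptional event does not affect mean squares. Since $A-U_i$ is orthogonal
to $U_i-C_i$,
\begin{equation}
\limsup_{N\to\infty}\,[A-C_i]^2\le s(t_i)+d_i .
\label{eq:Ci}
\end{equation}

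\emph{Transmission.}
All weights are zero for $t<1$. During round $i$, which is the period
$t_i\le t<t_{i+1}$, the list index of $C_i-C_{i-1}$ is passed down the
chain. Choose $R$ and $R'$ with
\[
\frac{r_i}{2i+1}<R<R'<\frac12\ln\Bigl(1+\frac{p_i}{\sigma_B^2}\Bigr).
\]
Divide the $(2i+1)N$ steps of the round into slots of
$\ell=\lceil(\ln N)^2\rceil$ steps. Cut the index into packets of
$\lfloor\ell R/\ln2\rfloor$ bits. Machine $j$ sends packet $u$ in slot
$u+j-1$, having decoded it in the preceding slot if $j>1$. In idle steps it
sends a fixed dummy value. The number of slots exceeds the number of
packets by an amount of order $N/\ell$. Thus, for large $N$, all machines
$j\le N/(\ln N)^3$ receive the whole index within the round. An incomplete
or invalid index is read as a zero correction.

Let $C_{j,i-1}$ be the version of $C_{i-1}$ decoded by machine $j$. To send
the value $\mu$, this machine uses
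\begin{equation}
B_j^m=C_{j,i-1}+\sqrt{p_i}\,\xi_j^m(\mu),
\label{eq:code}
\end{equation}
where the $\xi_j^m(\mu)$ are independent standard Gaussian vectors in the
seed. Its student subtracts $C_{j+1,i-1}\cdot x^m$ from $z_j^m$. If no
error has occurred earlier, the result is
$y^m=\sqrt{p_i}\,\xi_j^m(\mu)\cdot x^m+n_j^m$.

Given the inputs, this is a Gaussian channel with independent Gaussian
codewords, all known to the student. The inputs, codewords and noises of
the slot are independent of $\mu$ and of earlier errors. The student looks
for a unique codeword whose log-likelihood ratio, relative to the marginal
law of the outputs, exceeds $\ell R'$. By Shannon's random-coding bound
\cite{Shannon}, the error probability is at most
$\Pr(\iota\le\ell R')+e^{-\ell(R'-R)}$, where
\[
\iota=\frac12\sum_{m\ \mathrm{in\ the\ slot}}
\left(\ln\Bigl(1+\frac{p_i\|x^m\|^2}{\sigma_B^2}\Bigr)
+\frac{(y^m)^2}{\sigma_B^2+p_i\|x^m\|^2}
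-\frac{(n_j^m)^2}{\sigma_B^2}\right)
\]
is the ratio for the transmitted codeword. The summands are independent and
subexponential uniformly in $N$, and
$\av\iota/\ell\to\frac12\ln(1+p_i/\sigma_B^2)>R'$. Bernstein's inequality
bounds the error probability by $e^{-c_i\ell}$ for some $c_i>0$ and large
$N$. The machines under consideration decode $O(N^2)$ packets up to round
$i$. Hence all are decoded correctly with probability tending to one.

\emph{Error.}
The vector $\xi_j^m(\mu)$ in Eq.~(\ref{eq:code}) is standard Gaussian and
independent of $A$ and $C_{j,i-1}$. Moreover, $\|C_{j,i-1}\|^2/N$ stays
bounded even after a decoding error. Equation (\ref{eq:Ci}) gives
\[
e_j(t)\le s(t_{i-1})+d_{i-1}+p_i+o(1),
\]
uniformly for $t$ in round $i$ and $j\le N/(\ln N)^3$. By
Eq.~(\ref{eq:pi}), $t_{i+1}(s(t_{i-1})+d_{i-1}+p_i)$ tends to
$\sigma_A^2+2\sigma_A\sigma_B+\sigma_B^2$. Both assertions follow.
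\end{proof}

%++++++++++++++++++++++++++++++++++++++++++++++++++++++++++
\subsection{Signal power required by linear rules}
%++++++++++++++++++++++++++++++++++++++++++++++++++++++++++
A quantized estimate can be copied exactly at a finite cost. The estimate
of a linear machine is conditionally Gaussian, and the cost of copying it
grows with the precision.

\begin{proposition}\label{prop:linlow}
Suppose that all rules are linear and have finite error constants. For
$j<k$, $0<\theta<1$, $L>1$ and $\lambda>1$,
\begin{equation}
P_j\ln(2\lambda)\ge\sigma_B^2\ln L
\left(1-\theta-\frac{4\left(S_j+L(S_{j+1}-S_j)\right)}
{\lambda\theta\sigma_A^2}\right).
\end{equation}
\end{proposition}

\begin{proof}
Given $W$, the vector $A$ and all outputs are jointly Gaussian. The
covariance $\Sigma_j^m$ of $A$ given $\G_j^m$ is therefore a function of
$W$. It satisfies $\Sigma_{j+1}^m\succeq\Sigma_j^m\succeq\Sigma^m$ and
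$\av{\tr\Sigma_j^m}=Ns_j(m/N)$.

Let $t\ge\lambda\max(2,\sigma_A^2)$, $m=\lfloor tN/\lambda\rfloor$,
$m'=\lfloor tN\rfloor$ and $V=\hat A_j^{m'}$. By the law of total
covariance, $V$ has covariance
\[
H=\Sigma_{j+1}^m-\Sigma_j^{m'}\ \mbox{ given }(W,z_j^{<m}),\qquad
H'=\Sigma_{j+1}^{m'}-\Sigma_j^{m'}\ \mbox{ given }(W,z_j^{<m'}).
\]
Put $\alpha=\lambda\theta\sigma_A^2/(4t)$. Let $E$ be the orthogonal
complement of the following three sets of eigenvectors:
\begin{itemize}
\item those of $\Sigma^m$ with eigenvalue below $2\alpha$, whose mean
number is at most $2\alpha\av{\tr(\Sigma^m)^{-1}}\le\theta N$;
\item those of $\Sigma_j^{m'}$ with eigenvalue above $\alpha$, whose mean
number is at most $Ns_j(t)/\alpha$;
\item those of $H'$ with eigenvalue above $\alpha/L$, whose mean number is
at most $NL(s_{j+1}(t)-s_j(t))/\alpha$.
\end{itemize}
The subspace $E$ is a function of $W$. As quadratic forms on $E$, we have
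$H\succeq\alpha I$ and $H'\preceq(\alpha/L)I$. The outputs between steps
$m$ and $m'$ thus carry information at least $\frac12\av{\dim E}\ln L$
about the projection of $V$ on $E$. Since $m/N\ge t/(2\lambda)\ge1$, Lemma
\ref{lem:info} gives
\[
\int_{t/(2\lambda)}^tw_j(u)\,du\ge\sigma_B^2\ln L
\left(1-\theta-\frac{4t\left(s_j(t)+L(s_{j+1}(t)-s_j(t))\right)}
{\lambda\theta\sigma_A^2}\right).
\]
Integrate against $dt/t$ up to $T$. The left side becomes at most
$\ln(2\lambda)\int_1^Tw_j\,du$. Divide by $\ln T$ and pass to the limit.
\end{proof}

%++++++++++++++++++++++++++++++++++++++++++++++++++++++++++
\subsection{A chain of linear teachers}
%++++++++++++++++++++++++++++++++++++++++++++++++++++++++++
The preceding bound suggests that linear machines should teach rarely and
very precisely.

\begin{proposition}\label{prop:linup}
For all integers $k,\lambda\ge2$ there are linear rules with
\begin{equation}
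\max_{j\le k}K_j\le\frac{8\sigma_A^2\lambda+
\bigl(\sigma_B\sqrt{\ln(256k\lambda)}+6\sigma_A\sqrt{\lambda/k}\bigr)^2}
{\ln\lambda}.
\end{equation}
\end{proposition}

\begin{proof}
Put $b_0=1$ and, for $i\ge1$,
\[
t_i=t_1\lambda^{i-1},\qquad b_i=\frac{2\sigma_A}{\sqrt{t_i}},\qquad
L_i=\frac{256k\,b_{i-1}^2}{b_i^2},\qquad
\kappa_i=\frac{k\ln L_i}{t_i}.
\]
Thus $L_i=256k\lambda$ for $i\ge2$. Take $t_1\ge6$ to be a multiple of $k$
so large that $b_1\le1$, $\kappa_i<1$ and $L_i^{\kappa_i/2}\le16$ for all
$i$. All estimates below hold in the limit $N\to\infty$.

In round $i$, the period $t_i\le t<t_{i+1}$, machine $j$ acquires a vector
$V_{j,i}$. We start from $V_{j,0}=0$ and prove by induction on $i$, and
within a round on $j$, that
\begin{equation}
[V_{j,i}-A]\le b_i .
\label{eq:ind}
\end{equation}
Machine 1 takes $V_{1,i}=U^{t_iN}$, for which Eq.~(\ref{eq:s1}) gives
$[V_{1,i}-A]\le3b_i/4$.

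Divide $[t_i,2t_i)$ into $k$ equal windows. In window $j<k$, machine $j$
teaches $V=V_{j,i}$. At all other times its weights equal the latest vector
it has acquired. Omit the index $i$ from $\kappa$ and $L$, let $u$ be the
time elapsed in the window, and put
\[
g(u)=4b_{i-1}^2e^{-\kappa u},\qquad
p=\frac{\sigma_B^2\kappa}{1-\kappa},\qquad a=\sqrt{p/g(u)} .
\]
Starting from $Y=V_{j+1,i-1}$, the two machines use
\[
B_j^m=Y^m+a(V-Y^m),\qquad
Y^{m+1}=Y^m+\frac\kappa a\,(z_j^m-Y^m\cdot x^m)\,x^m .
\]
The final value of $Y$ is $V_{j+1,i}$. Both machines can compute $Y$, since
it depends only on the inputs and on $z_j$. All these rules are linear.

The gap $X=V-Y$ obeys
\[
X^{m+1}=(I-\kappa x^m(x^m)^\top)X^m-(\kappa/a)\,n_j^mx^m .
\]
Write $X=X_{\rm h}+X_{\rm n}$, where $X_{\rm h}$ solves the recursion
without noise and $X_{\rm n}$ starts at zero. The two parts are orthogonal
in mean square. The initial gap is independent of the inputs and noises of
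the window. As in Section \ref{sec:pair},
\[
\frac{d[X_{\rm h}]^2}{du}=-\kappa(2-\kappa)[X_{\rm h}]^2,\qquad
\frac{d[X_{\rm n}]^2}{du}=-\kappa(2-\kappa)[X_{\rm n}]^2
+\kappa(1-\kappa)g .
\]
Both $[X]^2$ and $g$ solve the second equation, and initially
$[X]^2\le(b_i+b_{i-1})^2\le g(0)$. Hence $[X]^2\le g$ throughout the
window. At its end,
\[
[X_{\rm n}]^2\le\frac{4b_{i-1}^2}L=\frac{b_i^2}{64k},\qquad
[X_{\rm h}]\le2b_{i-1}L^{-1+\kappa/2}\le\frac{b_i}{8k}.
\]
The difference $V_{1,i}-V_{j+1,i}$ is the sum of the final gaps of the
first $j$ windows. Their parts $X_{\rm n}$ are linear in independent
noises, with coefficients that depend only on the inputs. They are
therefore mutually orthogonal, and their sum has size at most $b_i/8$. The
parts $X_{\rm h}$ contribute at most $b_i/8$ by the triangle inequality.
This proves Eq.~(\ref{eq:ind}).

Finally, consider $\int e_j\,dt$ over a round $i\ge2$. The contribution
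from outside the teaching window is at most
$t_ib_{i-1}^2+\lambda t_ib_i^2=8\sigma_A^2\lambda$. Inside it,
$B_j-A=(V-A)+(a-1)X$, so $[B_j-A]\le\sqrt p+3b_{i-1}$. The window
contributes at most
\[
\frac{t_i}k\left(\sqrt p+3b_{i-1}\right)^2
=\left(\sigma_B\sqrt{\frac{\ln L_i}{1-\kappa_i}}
+6\sigma_A\sqrt{\frac\lambda k}\right)^2 .
\]
The time before $t_2$ contributes a constant. There are
$\ln T/\ln\lambda+O(1)$ rounds up to time $T$, and $\kappa_i\to0$.
\end{proof}

%**********************************************************
\section{Results and discussion}
%**********************************************************
We first consider one moving teacher and one student.

\begin{theorem}\label{thm:pair}
Let $k=2$. Finite numbers $K_B$ and $K_J$ are the error constants of some
rules (\ref{eq:rule}) if and only if $K_B\ge\sigma_A^2$, $K_J>\sigma_A^2$
and
\begin{equation}
\sqrt{K_B-\sigma_A^2}+\sqrt{K_J-\sigma_A^2}
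\ge\sigma_B\sqrt{\frac{K_J}{K_J-\sigma_A^2}} .
\label{eq:region}
\end{equation}
Every pair with equality is attained by
Eqs.~(\ref{eq:ruleU})--(\ref{eq:ruleB}). In particular, rules with
$K_J<K_B$ exist for a given finite $K_B$ if and only if
\begin{equation}
K_B>K_{\rm c}:=\sigma_A^2+
\frac{\sigma_B^2+\sigma_B\sqrt{\sigma_B^2+16\sigma_A^2}}8 .
\label{eq:Kc}
\end{equation}
\end{theorem}

\begin{proof}
Equations (\ref{eq:S}) and (\ref{eq:tri}) and Proposition \ref{prop:power}
give the conditions with $S_2$ in place of $K_J$. The left side of
Eq.~(\ref{eq:region}) increases with $K_J$ and the right side decreases.
Since $S_2\le K_J$, the conditions are necessary.

Conversely, put $d=K_J-\sigma_A^2$ and define $a$ by Eq.~(\ref{eq:ac}).
Then Eq.~(\ref{eq:region}) reads $\sqrt{K_B-\sigma_A^2}\ge(a-1)\sqrt d$. If
$a\ge1$, Eq.~(\ref{eq:pair}) attains the pair, after padding the teacher
when the inequality is strict. If $a<1$, decrease $d$ until $a=1$ and pad
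both machines as needed. Finally, equality with $K_B=K_J$ means
$4d^2=\sigma_B^2(\sigma_A^2+d)$, which gives Eq.~(\ref{eq:Kc}).
\end{proof}

Thus the phenomenon of \cite{MO} has a sharp threshold. A teacher with
$K_B\le K_{\rm c}$ cannot be overtaken by any student, although
$K_{\rm c}$ lies strictly above the optimum $\sigma_A^2$ of direct
learning. The threshold has a simple geometric meaning. By
Eq.~(\ref{eq:pair}), the optimal student wins exactly when $a>2$, that is,
when the teacher stands beyond the mirror image of the student through
$\tilde U$.

The student can approach the optimum of direct learning only at the
teacher's expense. Along the boundary,
$(K_B-\sigma_A^2)(K_J-\sigma_A^2)\to\sigma_A^2\sigma_B^2$ as
$K_B\to\infty$. Table \ref{tab} evaluates the boundary for the noise levels
used in \cite{MO}.

\begin{table}[htbp]
\centering
\begin{tabular}{l|cccc}
teacher's constant $K_B$ & 0.200 & 0.366 & 0.500 & 1.000\\ \hline
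smallest $K_J$ & 0.637 & 0.366 & 0.320 & 0.260\\
magnification $a$ & 1 & 2 & 2.58 & 4.65
\end{tabular}
\caption{Optimal pairs for $\sigma_A^2=0.2$ and $\sigma_B^2=0.3$.}
\label{tab}
\end{table}

For comparison, take the gradient rule (\ref{eq:grad}) with rates $b/(1+t)$
for the teacher and $1/(1+t)$ for the student, where $b>1/2$. The errors
$B-A$ and $J-A$ obey Eq.~(\ref{eq:D}) with
$M=\bigl(\begin{smallmatrix}b&0\\-1&1\end{smallmatrix}\bigr)$ and
$\zeta=(b(n_0-n_1),\,n_1-n_2)^\top$. Equation (\ref{eq:lyap}) gives
\[
K_B=\frac{b^2(\sigma_A^2+\sigma_B^2)}{2b-1},\qquad
K_J=\sigma_A^2+\sigma_J^2+\frac{\sigma_A^2+\sigma_B^2}{2b-1}.
\]
For $b=1$ and $\sigma_J=0$, the noise levels of the table give $K_B=0.5$
and $K_J=0.7$. The optimal rules reach $K_J=0.320$ with the same $K_B$.

We next consider long chains. Let $K^*(k)$ be the infimum of
$\max_{j\le k}K_j$ over all rules (\ref{eq:rule}), and let
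$K^*_{\rm lin}(k)$ be the infimum over linear rules. Theorem \ref{thm:pair}
shows that $K^*(2)=K^*_{\rm lin}(2)=K_{\rm c}$.

\begin{theorem}\label{thm:chain}
For every $k\ge2$,
\begin{equation}
\frac{(\sigma_A+\sigma_B)^2}{1+4/\sqrt{k-1}}\le K^*(k)
\le(\sigma_A+\sigma_B)^2 .
\end{equation}
Given a finite $K_1$, an infinite chain with $K_1>K_2>K_3>\cdots$ exists if
and only if $K_1>(\sigma_A+\sigma_B)^2$.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:code}. For the lower bound,
suppose that all $K_j\le K<\infty$. By Eq.~(\ref{eq:S}), some $j<k$
satisfies
\begin{equation}
\delta:=S_{j+1}-S_j\le\frac K{k-1}.
\label{eq:delta}
\end{equation}
Equation (\ref{eq:tri}) then gives
\[
S_{j+1}+P_j\le K+2\delta+2\sqrt{K\delta}
\le K\Bigl(1+\frac4{\sqrt{k-1}}\Bigr).
\]
With $d=S_{j+1}-\sigma_A^2$, Proposition \ref{prop:power} gives
\begin{equation}
S_{j+1}+P_j\ge\sigma_A^2+d+\sigma_B^2+\frac{\sigma_A^2\sigma_B^2}d
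\ge(\sigma_A+\sigma_B)^2 .
\label{eq:amgm}
\end{equation}
This proves the lower bound. In a strictly improving infinite chain, the
same argument applies to machines $2,\ldots,k+1$ with $K=K_2$. Letting
$k\to\infty$ gives $K_1>K_2\ge(\sigma_A+\sigma_B)^2$. Conversely, padding
the chain of Proposition \ref{prop:code} produces any sequence of constants
above $(\sigma_A+\sigma_B)^2$.
\end{proof}

Equation (\ref{eq:amgm}) explains the constant. In a long chain, some
student must know almost as much as its teacher. That teacher has almost no
lead to display, so it pays for its entire signal by moving away from its
own estimate. A coarser common estimate adds $d$ to the error, but it needs
revisions that cost only $\sigma_A^2\sigma_B^2/d$. The balance is at
$d=\sigma_A\sigma_B$. For the noise levels above, the constant is $0.366$
for two machines and tends to $0.990$ for long chains.

By Eq.~(\ref{eq:unif}), this accuracy reaches $N/(\ln N)^3$ generations at
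once. The number is optimal up to the logarithmic factor, since $B_j^m$ is
independent of $A$ when $j>m$.

\begin{theorem}\label{thm:lin}
For fixed $\sigma_A,\sigma_B>0$ and $k\to\infty$,
\begin{equation}
K^*_{\rm lin}(k)=(1+o(1))\,\sigma_B^2\,\frac{\ln k}{\ln\ln k}.
\end{equation}
\end{theorem}

\begin{proof}
For the upper bound, take $\lambda=\lceil\ln k/\ln\ln k\rceil$ in
Proposition \ref{prop:linup}. For the lower bound, suppose that linear
rules have all $K_j\le K$. We may assume $K\le\sigma_B^2\ln k$. Choose $j$
as in Eq.~(\ref{eq:delta}), so that $P_j\le K(1+(k-1)^{-1/2})^2$ by
Eq.~(\ref{eq:tri}). Fix $0<\theta<1/2$, and apply Proposition
\ref{prop:linlow} with $L=k-1$ and $\lambda=8K/(\theta^2\sigma_A^2)$. Since
$S_j+L\delta\le2K$,
\[
K\left(1+(k-1)^{-1/2}\right)^2\ln\frac{16K}{\theta^2\sigma_A^2}
\ge(1-2\theta)\,\sigma_B^2\ln(k-1).
\]
The logarithm on the left is at most $\ln\ln k+O(1)$. Let $k\to\infty$ and
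then $\theta\to0$.
\end{proof}

Linear rules are therefore exactly optimal for two machines, but they lose
an unbounded factor in long chains. In particular, no schedule of learning
rates in Eq.~(\ref{eq:grad}) keeps the error constants of all generations
bounded.

The theorems concern the long-time constant (\ref{eq:K}), and they do not
give the optimal errors at finite $t$. The constructions require
cooperating machines that know the noise levels. The quantizer of
Proposition \ref{prop:code} searches a list of exponential size. The exact
value of $K^*(k)$ for $3\le k<\infty$ remains open.

%**********************************************************
\section{Conclusion}
%**********************************************************
For noisy linear perceptrons with Gaussian inputs in the thermodynamic
limit, we have determined all pairs of finite error constants that a moving
teacher and its student can attain. The student can overtake the teacher
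only above an explicit threshold, and a teacher that magnifies the
student's deviation is optimal. In a long chain, the best constant common
to all machines tends to $(\sigma_A+\sigma_B)^2$. With linear rules it
grows as $\sigma_B^2\ln k/\ln\ln k$.

\begin{thebibliography}{99}
\bibitem{Saad}
D.~Saad (ed.), \emph{On-line Learning in Neural Networks},
Cambridge University Press, 1998.
\bibitem{MO}
S.~Miyoshi and M.~Okada, Analysis of on-line learning when a moving teacher
goes around a true teacher, arXiv:physics/0509050.
\bibitem{UMO}
M.~Urakami, S.~Miyoshi and M.~Okada, Statistical mechanics of on-line
learning when a moving teacher goes around an unlearnable true teacher,
arXiv:cs/0612117.
\bibitem{HH}
T.~Hirama and K.~Hukushima, On-line learning of an unlearnable true teacher
through mobile ensemble teachers, arXiv:0805.1480.
\bibitem{JL}
V.~Jog and P.-L.~Loh, Teaching and learning in uncertainty,
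arXiv:1901.07063.
\bibitem{LS}
Y.~H.~Ling and J.~Scarlett, Optimal rates of teaching and learning under
uncertainty, arXiv:2104.06565.
\bibitem{LYS}
Y.~H.~Ling, Z.~Yang and J.~Scarlett, Statistical mean estimation with coded
relayed observations, arXiv:2505.09098.
\bibitem{SCCK}
A.~Sutivong, M.~Chiang, T.~M.~Cover and Y.-H.~Kim, Channel capacity and
state estimation for state-dependent Gaussian channels,
IEEE Trans. Inf. Theory \textbf{51} (2005) 1486.
\bibitem{BTS}
B.~Bandemer, C.~Tian and S.~Shamai, Gaussian state amplification with noisy
state observations, arXiv:1302.2178.
\bibitem{Vives}
X.~Vives, Learning from others: a welfare analysis,
Games Econ. Behav. \textbf{20} (1997) 177.
\bibitem{CG}
G.~Chen and D.~G\"und\"uz, The control plant as a communication channel:
implicit communication for decentralized LQG control, arXiv:2605.01903.
\bibitem{DFK}
E.~Dohmatob, Y.~Feng and J.~Kempe, Model collapse demystified: the case of
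regression, arXiv:2402.07712.
\bibitem{CW}
B.~Chazelle and C.~Wang, Self-sustaining iterated learning,
arXiv:1609.03960.
\bibitem{Gers}
M.~Gerstgrasser et al., Is model collapse inevitable? Breaking the curse of
recursion by accumulating real and synthetic data, arXiv:2404.01413.
\bibitem{DKPK}
E.~Domanovitz, A.~Khina, T.~Philosof and Y.~Kochman, Information velocity
of cascaded Gaussian channels with feedback, arXiv:2311.14223.
\bibitem{LM}
G.~M.~Lipsa and N.~C.~Martins, Optimal memoryless control in Gaussian
noise: a simple counterexample, Automatica \textbf{47} (2011) 552.
\bibitem{NE}
G.~N.~Nair and R.~J.~Evans, Stabilizability of stochastic linear systems
with finite feedback data rates,
SIAM J. Control Optim. \textbf{43} (2004) 413.
\bibitem{KH}
V.~Kostina and B.~Hassibi, Rate-cost tradeoffs in control,
IEEE Trans. Autom. Control \textbf{64} (2019) 4525.
\bibitem{Elias}
P.~Elias, Channel capacity without coding, Quarterly Progress Report,
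MIT Research Laboratory of Electronics, 1956.
\bibitem{SK}
J.~P.~M.~Schalkwijk and T.~Kailath, A coding scheme for additive noise
channels with feedback I, IEEE Trans. Inf. Theory \textbf{12} (1966) 172.
\bibitem{CT}
T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory},
2nd ed., Wiley, 2006.
\bibitem{MP}
V.~A.~Marchenko and L.~A.~Pastur, Distribution of eigenvalues for some sets
of random matrices, Math. USSR-Sb. \textbf{1} (1967) 457.
\bibitem{Rogers}
C.~A.~Rogers, Covering a sphere with spheres,
Mathematika \textbf{10} (1963) 157.
\bibitem{Shannon}
C.~E.~Shannon, Certain results in coding theory for noisy channels,
Inf. Control \textbf{1} (1957) 6.
\end{thebibliography}

\end{document}
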